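# Gaussian graphical model selection has sample complexity of order $(\lambda^{-2}+d/\log d)\log p$ for every degree and edge strength

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graphical model selection asks for the graph of a Markov random field, given independent samples from it. We consider Gaussian fields on $p$ vertices with degree at most $d$, whose nonzero partial correlations have magnitude at least $\lambda$. Wang, Wainwright and Ramchandran proved a necessary condition on the sample size and asked whether it is tight outside the regime $\lambda\asymp1/d$. The best known sufficient condition for this class is of order $d\lambda^{-2}\log p$. Our first result shows that $C(\lambda^{-2}+d/\log d)\log p$ samples suffice for every $d$ and $\lambda$ and all sufficiently large $p$, with $C$ a universal constant. The necessary condition is therefore tight for every pair $(d,\lambda)$, with no assumption on eigenvalues or incoherence. Our second result, from which the first follows, bounds the number of graphs that are statistically close to a given model.**

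## I. Introduction

A Gaussian Markov random field records its conditional independence structure in the zeros of its inverse covariance matrix. Recovering these zeros from few samples is a basic problem of high-dimensional statistics. Methods based on $\ell_1$-regularization [2], [3] need only logarithmically many samples in the dimension $p$, but their guarantees rest on incoherence or eigenvalue conditions. The intrinsic difficulty is measured instead by the minimax sample size, given only the maximum degree $d$ and the minimum edge strength $\lambda$.

Wang, Wainwright and Ramchandran [1] showed that, for large $p$, any method needs order $(\lambda^{-2}+d/\log d)\log p$ samples. They left open whether this is tight for general $\lambda$. Misra, Vuffray and Lokhov [4] proved that order $d\lambda^{-2}\log p$ samples suffice over the whole class. Kelner, Koehler, Meka and Moitra [5] pointed out that it was unknown which of these bounds is loose. They settled the question for attractive models, in which $d\le\lambda^{-2}$.

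In this paper we show that, for large $p$, the lower bound is tight up to a universal constant for every $d$ and $\lambda$, including its factor $1/\log d$. Our decoder compares entire models, and its analysis requires counting the graphs within a given divergence of the truth. Hamming distance is not suited to this count, because divergence need not grow with the number of incorrect edges [6]. We use the notion of *cost* from measured group theory [9], [10]: the number of edges that must be specified before all the others become local.

Section II formulates the problem, and Section III states the results and their consequences. Section IV contains the proofs, and Section V discusses what remains open.

## II. Background and problem formulation

### A. Classes of graphical models

Consider the distribution $N(0,\Sigma)$ on $\mathbb R^p$, with $\Theta=\Sigma^{-1}\succ0$. Its graph $G$ consists of the pairs $j\ne l$ with $\Theta_{jl}\neq0$. We identify graphs with their edge sets. The class $\mathcal G_{p,d}(\lambda)$ contains all $\Theta$ whose graph has degree at most $d$ and which satisfy
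$$|\Theta_{jl}|\ge\lambda\sqrt{\Theta_{jj}\Theta_{ll}}\qquad\text{for all }\{j,l\}\in G.$$

### B. Decoders and error metrics

A decoder maps $n$ i.i.d. samples to a graph. Its maximal error probability $p_{err}$ is the supremum over $\mathcal G_{p,d}(\lambda)$ of the probability that its output differs from $G$. Let $c^*(d,\lambda)$ be the infimum of those $c$ for which $n=\lceil c\log p\rceil$ samples allow $p_{err}\to0$ as $p\to\infty$.

For $\lambda\le1/2$, Theorem 1 of [1] states that $p_{err}\to0$ requires
$$n>\max\left\{\frac{\log\binom{p-d}{2}-1}{4\lambda^2},\ \frac{2\left(\log\binom pd-1\right)}{\log\left(1+\frac{d\lambda}{1-\lambda}\right)-\frac{d\lambda}{1+(d-1)\lambda}}\right\}.\tag{1}$$

Throughout, $C$ denotes a universal constant and $C_q$ a constant depending only on a parameter $q$. Both may change between occurrences.

## III. Main results and consequences

### A. Graphical model selection

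**Theorem 1.** *There is a universal constant $C$ with the following property. For every $d\ge2$ and $\lambda\in(0,\frac12]$ there is $p_0(d,\lambda)$ such that, if $p\ge p_0(d,\lambda)$ and*
$$n\ \ge\ C\left(\frac1{\lambda^2}+\frac d{\log d}\right)\log p,$$
*then some decoder has $p_{err}\le1/p$ over $\mathcal G_{p,d}(\lambda)$. Together with (1), this gives*
$$\max\left\{\frac1{2\lambda^2},\frac{2d}{\log(1+d)}\right\}\ \le\ c^*(d,\lambda)\ \le\ C\left(\frac1{\lambda^2}+\frac d{\log d}\right).$$

The theorem improves the sufficient condition of [4] by a factor of order $\min\{d,\lambda^{-2}\log d\}$. It also shows that the degree has no effect on the order of the sample size until $d$ exceeds $\lambda^{-2}\log(1/\lambda)$.

At this transition the rate is smaller than that of sparse regression. Recovering $d$ coefficients of size $\lambda$, under a standard Gaussian design with unit noise, requires order $d\log p/\log(1+d\lambda^2)$ samples [7]. When $\lambda^2=(\log d)/d$, this is $d\log p/\log\log d$, whereas Theorem 1 needs only $d\log p/\log d$. Hence no analysis of neighborhood regression can reach the optimal rate if it uses the edge-strength condition only at the regressed vertex.

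### B. Counting nearby graphs

The class grows as $d$ increases or $\lambda$ decreases, so it suffices to work at the transition. Let $q$ be an integer exceeding a sufficiently large universal constant, and set
$$k=q^{200},\qquad \tau=k^{-1/2},\qquad\lambda=2\tau,\qquad d=\lfloor k\log k\rfloor.\tag{2}$$
In particular $k\le d\le qk/8$. Call $\Theta,\Theta'\in\mathcal G_{p,d}(\lambda)$ *compatible* if
$$q^{-1}v^T\Sigma v\le v^T\Sigma'v\le q\,v^T\Sigma v\qquad\text{for all $(d+1)$-sparse }v.$$
Suppose their graphs $G,G'$ differ, and let $V$ be the set of endpoints of the edges in $G\triangle G'$. Define
$$D=\operatorname{diag}\big(\min\{\Theta_{jj},\Theta'_{jj}\}\big)_{j\in V},\qquad A=\Theta_{VV}+D,\qquad A'=\Theta'_{VV}+D.$$
Writing $\mu_i$ for the eigenvalues of $A^{-1}A'$, set
$$b=b(\Theta,\Theta')=\tfrac12\sum_i\log\cosh\left(\tfrac12\log\mu_i\right).$$
Then $e^{-b}$ is the Hellinger affinity of $N(0,A)$ and $N(0,A')$, and also that of $N(0,A^{-1})$ and $N(0,A'^{-1})$.

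**Theorem 2.** *Assume (2), and let $p$ be sufficiently large in terms of $q$. For every $\Theta\in\mathcal G_{p,d}(\lambda)$ and $h>0$, the compatible models $\Theta'$ with $G'\neq G$ and $b(\Theta,\Theta')\le h$ have at most $p^{Ckh}$ distinct graphs.*

## IV. Proofs

### A. Compatible pairs

Let $\Gamma$ be the graph induced by $G\cup G'$ on $V$, and write $\|v\|_M^2=v^TMv$. The columns $\theta'_j$ of $\Theta'$ are $(d+1)$-sparse, and every vector satisfies $v_l^2\le\Theta_{ll}\|v\|_\Sigma^2$. Compatibility therefore gives
$$\|\theta'_j\|_\Sigma^2\le q\Theta'_{jj},\qquad q^{-1}\le\Theta'_{jj}/\Theta_{jj}\le q.\tag{3}$$

**Lemma 1.** *(a) We have $b\ge1/(20k)$. There are at most $40kb$ vertices, called roots, such that every vertex of $V$ is within $\Gamma$-distance 2 of a root. In particular $|V|\le C_qb$.*

*(b) Rescale the coordinates so that $A'_{jj}=1$. Then $A,A'\succeq I/(2q)$, $A_{jj}\le2q$ and $(A'A^{-1}A')_{jj}\le4q$. Every nonzero entry of $A'$ has magnitude at least $\tau$.*

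*Proof.* (a) Take a maximal family of edges of $G\triangle G'$ at mutual $\Gamma$-distance at least 2, and let the roots be their endpoints. Maximality gives the distance claim. On the roots, $A$ and $A'$ split into $2\times2$ blocks. In each pair of blocks, one is diagonal and the other has normalized off-diagonal entry of magnitude at least $\tau$. The two generalized eigenvalues thus have ratio at least $(1+\tau)/(1-\tau)\ge e^{2\tau}$. By data processing, each pair of blocks contributes at least $\frac12\log\cosh(\tau/2)\ge\tau^2/20$ to $b$.

(b) We have $\Theta'_{jj}\in[\frac12,1]$ and, by (3), $D_{jj}\ge1/(2q)$. Since $\|v_V\|_{A^{-1}}\le\|v\|_\Sigma$ and $A\succeq D$, (3) also gives $\|A'e_j\|_{A^{-1}}\le\sqrt q+1$. The remaining claims follow from (3) and the definitions. ∎

### B. Analysis of graphical model selection

We first deduce Theorem 1 from Theorem 2, using local entropy and pairwise tests in the manner of Le Cam and Birgé [8].

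Given parameters $(d_0,\lambda_0)$, let $k_0=\lambda_0^{-2}+d_0/\log d_0$, and take the least admissible $q$ with $k\ge4k_0$. Then $k\le Ck_0$ and $\lambda\le\lambda_0$. Since $k\ge\sqrt{d_0}$, also $d\ge d_0$. It is thus enough to treat (2) with $n\ge Ck\log p$.

**The decoder.** Attach an independent $\xi\sim N(0,I_p)$ to each sample $x$. This needs no external randomness, because the first coordinates of two spare samples determine a uniform angle. For a compatible pair with different graphs, put $w=(\Theta x)_V-D^{1/2}\xi_V$ and $w'=(\Theta'x)_V-D^{1/2}\xi_V$, and define
$$L(\Theta,\Theta')=\frac12\sum_{\text{samples}}\left(\log\frac{\det A'}{\det A}-w'^TA'^{-1}w'+w^TA^{-1}w\right).$$
Let $\widehat\Sigma$ be the sample covariance. We *accept* $\Theta\in\mathcal G_{p,d}(\lambda)$ if both of the following hold:

1. $q^{-1/2}\|v\|_\Sigma^2\le\|v\|^2_{\widehat\Sigma}\le q^{1/2}\|v\|_\Sigma^2$ for all $(d+1)$-sparse $v$.
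2. $L(\Theta,\Theta')<0$ for every compatible $\Theta'$ with a different graph.

Any two accepted models are compatible. Since $L$ is antisymmetric, they have the same graph, and the decoder outputs it. It remains to show that the true model $\Theta$ is accepted. By scale invariance, assume $\Theta_{jj}=1$.

**First condition.** For a fixed support, the whitened data form an $n\times(d+1)$ standard Gaussian matrix. By Gaussian concentration, its norm exceeds $q^{1/4}\sqrt n$ with probability at most $e^{-n\sqrt q/8}$. A fixed unit vector has image shorter than $2q^{-1/4}\sqrt n$ with probability at most $(4eq^{-1/2})^{n/2}$. Both bounds are at most $q^{-n/8}$. Taking a $q^{-1/2}$-net of the sphere, condition 1 fails with probability at most $C_qp^{d+1}q^{-n/8}$. For $n\ge3200k\log p$, this is at most $C_qp^{1-d}$.

In addition, $\sum_{\text{samples}}\xi_j^2\le2n$ for all $j$, except with probability $pe^{-n/8}$. Let $\mathcal E$ be the event that this bound and condition 1 both hold.

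**Second condition.** Under $\Theta$, the law of $x_V$ given $x_{V^c}$ and $x_V+D^{-1/2}\xi_V$ is Gaussian with precision $A$, and $w$ is $A$ times the deviation from its mean. Thus $L$ is a conditional log-likelihood ratio. A difference of means only lowers the affinity of two Gaussians, so
$$\mathbb E_\Theta\, e^{L(\Theta,\Theta')/2}\le e^{-nb}.\tag{4}$$

Fix $h=2^i/(20k)$ with $i\ge0$, and fix a graph $G'$. Consider the compatible models with this graph and with $h/2<b\le h$. Choose an $\epsilon$-net among them in the pseudometric $\max_{j\in V}\|\theta'_j-\theta''_j\|_\Sigma$. By (3), it can be taken of size at most $(1+2q/\epsilon)^{(d+1)|V|}$.

Replacing $\Theta'$ by its net point changes the entries of $D,A,A'$ by at most $2\epsilon$. These matrices have bounded degree and spectrum in $[1/q,C_q]$. On $\mathcal E$, the vectors $w,w'$ have total squared norm at most $C_qn|V|$, and their changes have total squared norm at most $C_q\epsilon^2n|V|$. Hence $L$ changes by at most $C_q\epsilon n|V|$. By Lemma 1(a), this is at most $nh/4$ for a suitable $\epsilon=\epsilon(q)$.

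By (4), each net point has $L\ge-nh/4$ with probability at most $e^{-3nh/8}$. By Theorem 2, the union over all graphs and net points has probability at most
$$p^{Ckh}e^{C_qh}e^{-3nh/8}\le p^{-40kh}=p^{-2^{i+1}},$$
provided $p$ is large and $n/(k\log p)$ exceeds a universal constant. Summing over $i$ and adding $\mathbb P(\mathcal E^c)$ proves Theorem 1. ∎

### C. From counting to cost

From now on $G$ and $G'$ are restricted to $V$, and we use the normalization of Lemma 1(b).

**Proposition 1.** *There is $R=R(q)$ with the following property. Every compatible pair with different graphs admits a set $F$ of at most $Ckb$ vertex pairs, each at $\Gamma$-distance at most 3, such that the ends of every edge of $\Gamma$ are within distance $R$ in $G\cup F$.*

Theorem 2 follows. The roots and $F$ can be listed in at most $p^{Ckh}$ ways. Adding $F$ to the graph of $\Theta$ gives a known graph of degree at most $C_q$. In that graph, all of $V$ lies within distance $2R$ of the roots, and the ends of each edge of $G\triangle G'$ are within distance $R$. So $G\triangle G'$ is a subset of a known list of $C_qh$ pairs. Finally, $2^{C_qh}\le p^{kh}$ for large $p$.

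**Passing to a limit.** We prove Proposition 1 by compactness, following the correspondence between combinatorial and measurable cost in [11]. Fix $q$ and any sequence of compatible pairs. Give each vertex and each edge mass $1/|V|$, and form the ultraproduct along a nonprincipal ultrafilter. We use the following standard facts and conventions [11]–[13].

- The limit $\Gamma$ is a measure-preserving graph on a probability space. Each measurable set is, up to a null set, an ultraproduct of finite sets. We write $|\cdot|$ for measure and ignore null sets. A *graph* now means a measurable set of pairs at $\Gamma$-distance at most 3.
- An *operator* is a uniformly bounded measurable family of matrices, one for each component of $\Gamma$, indexed by vertices, edges or ends of edges. The integral of the diagonal is a trace, denoted $\operatorname{tr}$. The rank $\operatorname{rk}$ is the trace of the range projection. The usual rank, singular value and Hölder inequalities hold. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ for the trace, Frobenius and operator norms.
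- Products, continuous functions and traces of uniformly bounded matrices supported on $\Gamma$ and the diagonal commute with the limit. In particular, Lemma 1(b) persists.

We now write $b$ for the limit of $b/|V|$, which is positive and finite by Lemma 1. The *local part* of an operator, relative to a partition, is obtained by zeroing the entries between different parts. This map preserves order and trace and contracts $\|\cdot\|_2$. An operator is *local* if it equals its local part, and *$H$-local* refers to the partition into components of a graph $H$.

For graphs $X$ and $H$, let $\operatorname{cost}(X|H)$ be the infimum of $|F|$ over graphs $F$ such that $H\cup F$ connects the ends of every edge of $X$. It suffices to prove, for every such limit, that
$$\operatorname{cost}(\Gamma|G)\le Ckb.\tag{5}$$
Indeed, take a nearly optimal $F$. For large $R$, the edges whose ends are not within distance $R$ in $G\cup F$ have measure less than $kb/2$. Add them to $F$ and pull back. Infinitely many terms of the sequence then satisfy Proposition 1 with constants $C+1$ and $R$. If no $R$ worked for all pairs, a sequence whose $\nu$-th term fails for $R=\nu$ would contradict this.

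Call $F$ *acyclic over $H$* if contracting the components of $H$ turns $F$ into a forest. The next lemma is a limiting form of the greedy spanner construction [14].

**Lemma 2.** *There is $F\subseteq X$, acyclic over $H$, with $|F|\ge\operatorname{cost}(X|H)$.*

*Proof.* In the $\nu$-th finite model, choose a maximal $F_\nu^R\subseteq X_\nu$ such that no cycle of length at most $R$ in the multigraph $H_\nu\cup F_\nu^R$ uses an edge of $F_\nu^R$. By maximality, this multigraph joins the ends of each edge of $X_\nu$ within $R$ steps. So for fixed $R$, the limit of $F^R_\nu$ has measure at least $c=\operatorname{cost}(X|H)$. Let $R(\nu)$ be the largest $R\le\nu$ for which $F^R_\nu$ has mass at least $c-1/R$. Then $R(\nu)\to\infty$ along the ultrafilter, and the limit of $F_\nu^{R(\nu)}$ has both properties. ∎

### D. Inequalities on forests

A *forest system* is an index set with two partitions, into *blocks* and *classes*, together with vectors $z_f$ of norm at most one. We require two properties:

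- The bipartite multigraph in which each index joins its block to its class is a forest.
- Vectors in different blocks are orthogonal.

Define $Z$ by $Ze_f=z_f$. The following estimates are variants of Haagerup's inequality for free groups [15].

**Lemma 3.** *Let $\Xi$ be symmetric and class-local, with zero diagonal and with rows of squared norm at most $\delta$.*

*(a) $\|Z\Xi Z^T\|_2\le\|\Xi\|_2$.*

*(b) For symmetric $B$, let $\beta=\min\big\{\sqrt{\operatorname{rk}B}\,\|BZ\|_2,\ \sqrt{\|B\|_1\operatorname{tr}(Z^T|B|Z)}\big\}$. Then*
$$|\langle B,Z\Xi Z^T\rangle|\le\|\Xi\|\,\|B\|_1+2\sqrt\delta\,\beta.$$
*If each $z_f$ occurs at least $t$ times in its block, the first term may be replaced by $\|\Xi\|\beta/\sqrt t$.*

*(c) Let $S$ be a class-local projection with diagonal at most $\epsilon$. Every block-local $O$ satisfies $\|OS\|_2\le\sqrt\epsilon\|O\|_2$. Every block-local projection $Q$ with diagonal at most $\epsilon'$ satisfies $\|QS\|\le\sqrt\epsilon+\sqrt{\epsilon'}$.*

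*Proof.* Two distinct blocks are joined through at most one class. Expanding the trace therefore gives $\|Z\Xi Z^T\|_2^2=\int\sum_{f'}\Xi_{ff'}^2\|z_f\|^2\|z_{f'}\|^2\,df$, which proves (a).

Root each tree at a block. The roots serve only for pointwise inequalities, so they need not be chosen measurably. Call an index *upper* if it joins a class to its parent, and *lower* otherwise. Each class has one upper index, and each block has at most one lower index.

For a vector $v$, split $y=Z^Tv$ accordingly as $y_\uparrow+y_\downarrow$. Then $y_\uparrow^T\Xi y_\uparrow=0$ and $\|\Xi y_\uparrow\|\le\sqrt\delta\|y\|$. Bessel's inequality gives $\|y_\downarrow\|\le\|v\|$. Hence
$$|y^T\Xi y|\le\|\Xi\|\,\|y_\downarrow\|^2+2\sqrt\delta\,\|v\|\|y\|.$$
Under the multiplicity assumption, also $\|y_\downarrow\|\le\|y\|/\sqrt t$. For a projection $\Pi$, take $v=\Pi e_j$ and integrate over $j$ to obtain
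$$|\langle\Pi,Z\Xi Z^T\rangle|\le\|\Xi\|\operatorname{tr}\Pi+2\sqrt{\delta\operatorname{tr}\Pi}\,\|\Pi Z\|_2.$$
Under the multiplicity assumption, the first term may be replaced by $\|\Xi\|\sqrt{\operatorname{tr}\Pi/t}\,\|\Pi Z\|_2$. Approximate $B$ by step functions of $B$, sum over the spectral projections and apply Cauchy–Schwarz. This proves (b).

A block and a class share at most one index, so only diagonal entries contribute to $\operatorname{tr}(O^TOS)$. This gives the first part of (c). If $u=Su$ and $v=Qv$, then $\|u_\uparrow\|\le\sqrt\epsilon\|u\|$ and $\|v_\downarrow\|\le\sqrt{\epsilon'}\|v\|$. This gives the second. ∎

For a positive invertible operator $K$, define
$$T_K=K^{-1/2}A'K^{-1/2}-I,\qquad h(K)=\operatorname{tr}\log(I+T_K^2),\qquad e(K)=\operatorname{tr}\min(I,T_K^2).$$
Comparing scalar functions gives $e(K)\le2h(K)$ and $h(A)\le Cb$.

**Lemma 4.** *Suppose $K$ is $H$-local, and $K_{jj}\le a$ and $(A'K^{-1}A')_{jj}\le a$ for all $j$. Then the edges with $|A'_{jl}|\ge\rho$ have cost at most $25a^2e(K)/\rho^2$ over $H$.*

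*Proof.* Take the acyclic set from Lemma 2, of measure $m$. The ends of its edges form a forest system. The classes are the edges, the blocks come from the components of $H$, and an end at $j$ has vector $z=K^{1/2}e_j/\sqrt a$. Note that $\|T_Kz\|\le2$. Let $\Xi$ exchange the two ends of each edge, with the sign of $A'_{jl}$.

Split $T_K$ at absolute value one into a part of rank at most $e=e(K)$ and a part of squared Frobenius norm at most $e$. Lemma 3(a), and Lemma 3(b) with $t=\delta=1$, give
$$2m\rho/a\le\langle T_K,Z\Xi Z^T\rangle\le\sqrt{2em}+3\sqrt{8em}.$$
Solving for $m$ proves the claim. ∎

### E. Reduction to stars

Lemma 4 would give (5) if $a$ were a universal constant. We reach that situation by revealing first the heavy edges, and then the edges at a small set of hubs.

*1) Heavy edges.* Let $H$ consist of $G$ and the edges with $|A'_{jl}|\ge q\tau$. Lemma 4, with $K=A$ and $a=4q$, gives
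$$\operatorname{cost}(H|G)\le Ckb.\tag{6}$$
Between different components of $H$, the nonzero entries of $A'$ have magnitude in $[\tau,q\tau]$.

*2) Correcting the diagonal.* Let $A_1$ be the $H$-local part of $A'$, so that $A_1\succeq I/(2q)$. Put $M=A^{-1/2}A'A^{-1/2}$, whose $H$-local part is $M_1=A^{-1/2}A_1A^{-1/2}$. Define
$$\Phi=\min(I,2M_1),\qquad K=A^{1/2}\Phi A^{1/2}.$$
Then $K$ is $H$-local, $K\preceq2A_1$ and $K^{-1}\preceq A^{-1}+\frac12A_1^{-1}$. Separating $A'e_j$ into $A_1e_j$ and its entries in other components, we get
$$K_{jj}\le2,\qquad(A'K^{-1}A')_{jj}\le4q+\tfrac12\left(1+2q\cdot dq^2\tau^2\right)\le q^4/2.\tag{7}$$

We claim that $h(K)\le Cb$. Let $\Pi=\mathbf 1[M_1<\frac12]$. Since $\Pi$ is $H$-local and $M\succeq0$,
$$\tfrac12\operatorname{tr}\Pi\le\operatorname{tr}\Pi(I-M)\le\sqrt{e(A)\operatorname{tr}\Pi},$$
so $\operatorname{tr}\Pi\le4e(A)$. The operator $\widetilde M=\Phi^{-1/2}M\Phi^{-1/2}$ is unitarily equivalent to $I+T_K$. It differs from $M$ by rank at most $2\operatorname{tr}\Pi$, so $e(K)\le9e(A)$. Moreover,
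$$\widetilde M\preceq2(I-\Pi)M(I-\Pi)+2\Pi\widetilde M\Pi,\qquad\operatorname{tr}\Pi\widetilde M=\operatorname{tr}\Pi\Phi^{-1}M_1=\tfrac12\operatorname{tr}\Pi.$$
Hence $\operatorname{tr}\log_+(\widetilde M/4)\le\operatorname{tr}\log_+(M/2)+\operatorname{tr}\Pi\le Ch(A)$. Since $h(K)\le C\big(e(K)+\operatorname{tr}\log_+(\widetilde M/4)\big)$, the claim follows.

From here on, set $h=h(K)+b$, so that $0<h\le Cb$.

*3) Choosing hubs.* The operator $K$ is built from $A$ and $A_1$ by continuous functional calculus. It is therefore a limit of uniformly bounded, uniformly positive definite matrices, and the following greedy procedure can be run in the finite models.

For a vertex set $J$, let
$$A'_{[J]}=A'_{\cdot J}(A'_{JJ})^{-1}A'_{J\cdot}\preceq A',\qquad K_J=K+A'_{[J]}.$$
Adding a vertex $j$ to $J$ adds $gg^T$ to $K_J$, where $g=(A'-A'_{[J]})e_j\big/\sqrt{(A'-A'_{[J]})_{jj}}$. Start from the empty set, and add vertices as long as one satisfies $g^TK_J^{-1}g>8$. Each step multiplies $\det K_J$ by more than 9. With $t_1\ge t_2\ge\cdots$ the eigenvalues of $T_K$,
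$$|J|\log9\le\sum_{i\le|J|}\log(2+t_i)\le|J|\log3+\tfrac12h(K).$$
So $|J|\le h$ in the limit.

At termination, $\|A'e_j\|_{K_J^{-1}}\le1+\sqrt8$ for all $j$, because $\|A'_{[J]}e_j\|_{K_J^{-1}}\le1$. In the limit, $(K_J)_{jj}\le3$. Furthermore, $T_{K_J}$ is obtained from $T_K$ by conjugating with a contraction and subtracting an operator of rank $|J|$. Thus $e(K_J)\le e(K)+|J|\le3h$.

Let $X$ be the set of edges of $G'$ that meet $J$. Then $K_J$ is $(H\cup X)$-local, and Lemma 4 with $a=15$ gives
$$\operatorname{cost}(G'|H\cup X)\le Ckh.\tag{8}$$

### F. The cost of the stars

By (6) and (8), inequality (5) will follow from
$$\operatorname{cost}(X|H)\le Ckh.\tag{9}$$
The trivial bound $|X|\le dh$ is too large by a factor $\log k$. To gain this factor, we use positivity to show that a star with many more than $k$ leaves has many edges among its leaves. These edges force large eigenvalues of $T_K$, each of which contributes order $\log k$ to $h$.

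Set $T=2T_K$ and $z_j=K^{1/2}e_j/\sqrt2$. By (7), $\|z_j\|\le1$ and $\|Tz_j\|\le q^2$. For $j,l$ in different components of $H$, we have $z_j^TTz_l=A'_{jl}$. Write $T=U+E$, with $U=T\,\mathbf 1[T>q]\succeq0$. Since $T\succeq-2I$,
$$r:=\operatorname{rk}U\le h/\log q,\qquad\|E\|_2\le q\sqrt h.\tag{10}$$

*1) Linking the hubs.* Orient each edge of $X$ from a *hub* in $J$ to a *leaf*. Call a vertex *crowded* if it is the leaf of more than $q^6$ edges. Consider the ordered pairs of edges of $X$ whose leaves are uncrowded and adjacent in $G'$. These pairs have measure at most $dh\cdot dq^6\le q^8k^2h$. For a graph $Y$, let $\varphi(Y)$ be the measure of those pairs whose hubs lie in the same component of $Y$.

Choose $Y$ so that
$$\varphi(Y)-q^9k|Y|\ \text{ is within $kh$ of its supremum.}\tag{11}$$
Comparison with the empty graph gives $|Y|\le kh$. By Lemma 2, there is $F_0\subseteq X$, acyclic over $H\cup Y$, with
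$$\operatorname{cost}(X|H)\le kh+|F_0|.\tag{12}$$
Group the edges of $F_0$ into blocks by the $H$-component of the leaf, and into classes by the $Y$-component of the hub. Give an edge with leaf $l$ the vector $z_l$. Every subset of $F_0$ is then a forest system.

*2) Edges among siblings.* Call two edges of $F_0$ *adjacent siblings* if they share a hub and their leaves are adjacent in $G'$. Let $F'\subseteq F_0$ have $c_i$ edges at hub $i$. Let $v$ be the indicator vector of their leaves, signed according to $A'_{il}$. Positivity of $A'$ gives
$$(c_i\tau)^2\le(v^TA'e_i)^2\le v^TA'v.$$
These leaves lie in distinct components of $H$. So the right side is at most $c_i$ plus $q\tau$ times the number of ordered pairs of adjacent siblings at $i$. Also $\int c_i^2\ge|F'|^2/h$. It follows that every $F'$ with $|F'|\ge2kh$ has average sibling degree at least $1/(q\tau)=q^{99}$.

Put $\delta=q^{80}$, and suppose $|F'|\ge4kh$. Choose, in the finite models, a maximal subgraph of degree at most $\delta$ of the sibling graph on $F'$. The indices whose degree in it is less than $\delta$ span only edges of this subgraph. By the previous paragraph, they have measure less than $2kh$. Hence the subgraph's adjacency operator $\Xi$, signed according to $A'$, satisfies
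$$\|\Xi\|\le\delta,\qquad\tfrac12\delta|F'|\le\|\Xi\|_2^2\le\delta|F'|,\qquad\langle\Xi,Z^TTZ\rangle\ge\tau\|\Xi\|_2^2.\tag{13}$$

*3) Removing crowded leaves.* Let $F'$ consist of the edges whose leaf occurs at least $q^5$ times in $F_0$. Suppose $m'=|F'|\ge4kh$, so that $r\le h\le\tau^2m'$. Apply Lemma 3(a) to $E$, and Lemma 3(b) with $t=q^5$ to $U$. Then (13) yields
$$\tfrac12\tau\delta m'\le\tau m'\left(q\sqrt\delta+q^{-1/2}\delta+2q^2\sqrt\delta\right),$$
which is false. So $|F'|<4kh$. The crowded vertices have measure at most $dh/q^6\le kh/q^5$, so the edges of $F_0\setminus F'$ with a crowded leaf have measure at most $kh$.

Let $F$ be the set of edges of $F_0$ with uncrowded leaves, and let $m=|F|$. We have shown that
$$|F_0|\le m+5kh.\tag{14}$$
We may assume $m\ge12kh$, so that $2r\le h\le\tau^2m$. From now on $Z$ refers to $F$, and $\|TZ\|_2\le q^2\sqrt m$.

Let $\Delta$ be $Z^TTZ$ minus its block-local part. Its entries are entries of $A'$ between different components of $H$, or zero. Each row has at most $dq^6\le q^7k$ nonzero entries, of magnitude at most $q\tau$. In particular, $\|\Delta\|_2^2\le q^9m$.

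*4) Extracting a positive part.* Define
$$P=\mathbf 1[ZZ^T\le q^{12}],\qquad Q=\mathbf 1[Z^TZ>q^{12}],\qquad W=Z^TPUPZ,\qquad B=U-PUP.$$
Then $PZ=Z(I-Q)$ and $\|PZ\|\le q^6$. The projection $Q$ is block-local, with diagonal at most $q^{-12}$. Using $I-P\preceq q^{-12}ZZ^T$ and $\operatorname{rk}B\le2r$, we obtain
$$\begin{gathered}\operatorname{tr}W\le\sqrt r\,\|W\|_2\le q^8\tau m,\qquad\|B\|_2\le2q^{-4}\sqrt m,\\ \|B\|_1\le2q^{-4}\tau m,\qquad\sqrt{\operatorname{rk}B}\,\|BZ\|_2\le2q^2\tau m.\end{gathered}\tag{15}$$
The set $F_1=\{f:W_{ff}\le q^9\tau\}$ has measure at least $(1-1/q)m$. Let $W_0$ be the class-local part of $W$, restricted to $F_1$ and extended by zero. Define
$$S=\mathbf 1[W_0>q^{69}\tau],\qquad N=SW_0S.$$
Then $S_{ff}\le q^{-60}$ and $N_{ff}\le q^9\tau$. Also $\|W_0-N\|_2^2\le q^{69}\tau\operatorname{tr}W\le q^{78}\tau^2m$.

On off-diagonal pairs of $F_1$ within a class, we have the identity
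$$\Delta-N=Z^TEZ+Z^TBZ+(W_0-N).\tag{16}$$
By Lemma 3(a) and duality, the Frobenius norm of $\Delta-N$ over these pairs is at most
$$\|E\|_2+\|B\|_2+\|W_0-N\|_2\le\sqrt m.\tag{17}$$

We claim that $F_2=\{f:N_{ff}\ge\tau/2\}$ has measure at least $m/2$. Otherwise $F_1\setminus F_2$ has measure at least $m/3\ge4kh$, and so carries an operator $\Xi$ as in (13). Since $N\succeq0$, its entries on this set have magnitude at most $\tau/2$. Hence $\langle\Xi,\Delta-N\rangle\ge\tau\delta m/12$. On the other hand, (15), (16) and Lemma 3 give
$$\langle\Xi,\Delta-N\rangle\le\tau m\left(q\sqrt\delta+2q^{-4}\delta+4q^2\sqrt\delta+q^{39}\sqrt\delta\right).$$
Since $\delta=q^{80}$, this is a contradiction, and the claim follows.

*5) Different classes are nearly orthogonal.* The class-local part of $SWS$ is $N$. Let $\Psi=SWS-N$. We show that
$$\|\Psi\|_2^2\le m.\tag{18}$$

We have $\Psi=S\Psi S$ and $\|\Psi\|_2^2=\langle\Psi,W\rangle$. Decompose
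$$W=(I-Q)\Delta(I-Q)+O-Z^TPEPZ,$$
where $O$ is the block-local part of $Z^TPTPZ$. Then $\|O\|_2\le q^8\sqrt m$. Lemma 3(c) gives $\|OS\|_2\le q^{-22}\sqrt m$ and $\|QS\|\le2q^{-6}$. The latter implies $\|\Psi-(I-Q)\Psi(I-Q)\|_2\le4q^{-6}\|\Psi\|_2$. Finally, $\|Z^TPEPZ\|_2\le q^{13}\tau\sqrt m$. Together with $\|\Delta\|_2\le q^{9/2}\sqrt m$, these bounds yield
$$\|\Psi\|_2^2\le\langle\Psi,\Delta\rangle+\tfrac12\sqrt m\,\|\Psi\|_2.\tag{19}$$

Let $\mathcal P$ be the set of ordered pairs with $\Delta_{ff'}\ne0$ and $|\Psi_{ff'}|\ge q^{-9}\tau$. Since $SWS\succeq0$, all entries of $\Psi$ have magnitude at most $q^9\tau$. Therefore
$$\langle\Psi,\Delta\rangle\le m/q+q^{10}|\mathcal P|/k.\tag{20}$$

The hubs of each pair in $\mathcal P$ are at $\Gamma$-distance at most 3 and lie in different components of $Y$. Let $Y'$ be the graph of these hub pairs. By Lemma 2, it has a subset that is acyclic over $Y$ and has measure $s\ge\operatorname{cost}(Y'|Y)$.

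For each edge of this subset, choose a corresponding pair $(f,f')\in\mathcal P$. Give its two ends the vectors $N^{1/2}e_f/\sqrt{q^9\tau}$ and $N^{1/2}e_{f'}/\sqrt{q^9\tau}$. This is a new forest system, whose classes are the edges and whose blocks come from the components of $Y$. Consider the positive operator
$$\widehat W=N^{-1/2}SWSN^{-1/2},$$
where the inverse is taken on the range of $S$. Its trace is $\operatorname{tr}S\le q^{-60}m$. Its quadratic form is at most one on each of the new vectors. Its bilinear form on the two ends of an edge has magnitude at least $q^{-18}$. Lemma 3(b), applied with the signed exchange operator, gives
$$2sq^{-18}\le q^{-60}m+2\sqrt{2sq^{-60}m},$$
and so $s\le8q^{-24}m$.

Connecting the ends of the edges of $Y'$ increases $\varphi$ by at least $|\mathcal P|$. By (11),
$$|\mathcal P|\le q^9ks+kh\le q^{-14}km.$$
Now (20) gives $\langle\Psi,\Delta\rangle\le m/2$, and (19) gives (18).

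*6) Counting dimensions.* On $F_2$, define
$$\Omega_{ff'}=\frac{(SWS)_{ff'}}{\sqrt{N_{ff}N_{f'f'}}}.$$
This operator is positive semidefinite, with unit diagonal and rank at most $r$. The indices in one class have distinct leaves, so each $f$ has at most $d$ indices $f'$ in its class with $\Delta_{ff'}\ne0$. Bound these entries of $\Omega$ by one. All other off-diagonal entries are controlled by (17) and (18), because the denominators are at least $\tau/2$. Thus
$$\|\Omega\|_2^2\le(d+1)m+4k\cdot2m\le10dm.$$
The inequality $(\operatorname{tr}\Omega)^2\le\operatorname{rk}(\Omega)\|\Omega\|_2^2$ now gives $m^2/4\le10rdm$. By (2) and (10),
$$m\le40rd\le\frac{40\,hk\log k}{\log q}=8000\,kh.$$
With (12) and (14), this proves (9). Hence (5), Proposition 1 and Theorem 2 follow. ∎

## V. Discussion

We have determined the coefficient of $\log p$ in the sample complexity of Gaussian graphical model selection, up to a universal constant, for all $d\ge2$ and $\lambda\le1/2$. In this sense the two ensembles of [1], a hidden edge and a hidden clique, are the hardest instances in the class.

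The result requires $p\ge p_0(d,\lambda)$, and the compactness argument supplies no explicit bound on $p_0$. It therefore covers fixed, or sufficiently slowly growing, $d$ and $1/\lambda$, whereas the larger bound of [4] holds for all $p$. We have not determined whether the same rate holds for every $\lambda$ when $d$ grows polynomially in $p$. We have also not optimized $C$, and our decoder searches the entire class. Attaining the rate with an efficient algorithm is a further question.
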